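# The range of asymptotic independence for maxima of random points in a hypercube, with some implications

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fix $k\ge3$, draw $n$ independent uniform points from $[0,1]^k$, and let $E_{i,n}$ be the event that the $i$-th point is maximal in the product order. Two such events are known to be asymptotically independent. We determine how far this extends: as $n\to\infty$,
$$P(E_{1,n}\cap\dots\cap E_{r,n})\sim P(E_{1,n})^r\quad\Longleftrightarrow\quad r=o\big(\log^{(k-1)/2}n\big).$$
We also find the asymptotics of the $r$-th root of the joint probability for all $r=o(n)$, and its order for all $r\le n$. Once $n$ is large in terms of $k$, the joint probability exceeds the product for every $2\le r\le n$. Furthermore, we obtain the logarithmic asymptotics of the upper tail of the number of maxima, for all deviations that are $o(n)$ and beyond the central limit scale. On the scale $\log^{k-1}n$ the limit functions are shown to exist and are bounded explicitly, but are not found in closed form.

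## 1 Introduction

Write $[n]\equiv\{1,\dots,n\}$ and $(x)_r\equiv x(x-1)\cdots(x-r+1)$. For $x,y\in\mathbb R^k$, write $x\prec y$ when $x_i\le y_i$ for all $i\in[k]$. Take i.i.d. uniform points $X_1,\dots,X_n$ in $[0,1]^k$, and call $X_i$ a maximum if there is no $j\ne i$ with $X_i\prec X_j$. Denote this event by $E_{i,n}$, and define
$$p_n\equiv P(E_{1,n}),\qquad e_{n,r}\equiv P\Big(\bigcap_{i=1}^rE_{i,n}\Big),\qquad K_n\equiv\sum_{i=1}^n\mathbf 1_{E_{i,n}},\qquad \mu_n\equiv np_n .$$

Theorem 3 of Jacobovic and Zuk [1] states that $e_{n,2}\sim p_n^2$ for fixed $k\ge2$. We ask how many events can replace these two. For fixed $k\ge3$ and any sequence $r=r_n\in[n]$, the answer is
$$e_{n,r}\sim p_n^r\quad\Longleftrightarrow\quad r=o\big(\log^{(k-1)/2}n\big).\tag{1}$$
Our main result also measures the dependence beyond this threshold. In particular, writing $a\ll b$ for $a=o(b)$, there is a constant $c_k>0$ such that
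$$e_{n,r}^{1/r}\sim c_k\,\frac{r^{\frac{k-2}{k-1}}\log(n/r)}{n}\qquad\text{when }\log^{k-1}n\ll r\ll n.\tag{2}$$
Since $e_{n,r}=E(K_n)_r/(n)_r$, these are statements about high factorial moments of $K_n$. Their proofs also determine its upper tail.

Section 2 states and proves the asymptotics of $e_{n,r}$. Section 3 deduces (1), a correlation inequality and the tail estimates, and identifies $c_k$.

### 1.1 Related literature

The mean of $K_n$ goes back to Barndorff-Nielsen and Sobel [2], and its variance in general dimension is due to Bai, Chao, Hwang and Liang [3]. For $k\ge2$ there is $v_k\in(0,\infty)$ such that
$$\mu_n\sim\frac{\log^{k-1}n}{(k-1)!},\qquad \operatorname{Var}K_n\sim v_k\mu_n.\tag{3}$$
In [1], the relation $e_{n,2}\sim p_n^2$ is derived from a correlation inequality stated there, and is also observed to follow from (3). We rely only on (3).

Asymptotic normality of $K_n$ was proved by Baryshnikov [4] and, with a rate, by Bai, Devroye, Hwang and Tsai [5]. The closest upper-tail result that we know is by Chang, Har-Peled and Raichel [6]: $K_n=O(\log^{k-1}n)$ outside an event of polynomially small probability. Theorem 3 below shows that for $k\geq3$ and every $x>1$, $P(K_n\ge x\mu_n)=\exp(-\Theta(\log^{k-1}n))$, with a limiting constant in the exponent.

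A second line of work concerns $r=n$, where the sample is an antichain. It is known (see [7,8] and the account in [9]) that
$$e_{n,n}^{1/n}\asymp n^{-1/(k-1)}.\tag{4}$$
Elvey Price and Park [9] recently proved that $n^{1/(k-1)}e_{n,n}^{1/n}$ tends to a constant $e^{\beta_k}$, and found the limit shape of the antichain. The present work concerns growing $r$ between the two ends treated in [1] and [9].

Several tools are borrowed. Logarithmic coordinates, Poissonization and reduction to local dependence are used in [4,5]. Gluing antichains over reflected simplices is the method of [9], and Lemma 3 is a version of it with a self-contained proof. The cumulant bound is due to Féray, Méliot and Nikeghbali [10]. Change of measure and approximation by independent blocks are standard in large deviations [11].

The dimension is fixed throughout; for growing dimension see [12,13]. Only ranks matter, so the results hold for any independent continuous coordinates.

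## 2 The probability that $r$ given points are maxima

From now on $k\ge3$ and $d\equiv k-1$. Constants $C$ depend only on $k$ and on their subscripts.

**Theorem 1.** *Fix $k\ge3$, let $r=r_n$, and let $n\to\infty$.*

1. *We have $v_k\ge6d^2/\pi^2>1$. If $2\le r\ll\mu_n$, then*
$$\log\frac{e_{n,r}}{p_n^r}\sim\frac{v_k-1}{\mu_n}\binom r2 .$$
2. *There is a function $\phi_k:(0,\infty)\to(1,\infty)$ such that $r/\mu_n\to x\in(0,\infty)$ implies $e_{n,r}^{1/r}\sim\phi_k(x)p_n$. It satisfies*
$$x\log\phi_k(x)\ge\Big(1-\frac{\pi^2}{6d}\Big)\big[(1+x)\log(1+x)-x\big].$$
3. *There is $c_k\in(0,\infty)$ such that (2) holds whenever $\mu_n\ll r\ll n$.*

**Remark 1.** The plane behaves differently. For $k=2$, $K_n$ is a sum of independent $\mathrm{Ber}(1/i)$ variables, $i\in[n]$. Thus $e_{n,r}$ is the $r$-th elementary symmetric mean of $1,\frac12,\dots,\frac1n$, and Maclaurin's inequality gives $e_{n,r}\le p_n^r$.

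### 2.1 A Poisson model

Represent $u\in\mathbb R^k$ by its *height* $h\equiv\sum_iu_i$ and its projection $y\equiv u-\frac hk(1,\dots,1)$ on $H\equiv\{y:\sum_iy_i=0\}$. Identify $H$ with $\mathbb R^d$ through the first $d$ coordinates. This defines the volume $|\cdot|$ and the maximum norm $\|\cdot\|$ on $H$, and $du=dy\,dh$.

The function $g(y)\equiv k\max_{i\in[k]}y_i$ is subadditive and positively homogeneous. Moreover,
$$(y,h)\prec(y',h')\iff g(y-y')\le h'-h,\qquad \|y\|\le g(y)\le k^2\|y\|,\qquad|\{g\le t\}|=\frac{t^d}{d!}.\tag{5}$$
When $u\prec u'$ we say that $u$ *precedes* $u'$.

Let $\eta$ be a Poisson process with intensity $\nu\equiv e^h\,dy\,dh$. The predecessors of $(y,h)$ have $\nu$-measure $e^h$. For real $L\ge1$, the orthant $O_L\equiv\{g(y)+h\le L\}$ is a down-set of measure $e^L$. Let $K$ be the number of minimal points of $\eta\cap O_L$. The Mecke formula gives
$$\mu\equiv EK=\int_{-\infty}^L\frac{(L-h)^d}{d!}\,e^{h-e^h}dh\sim\frac{L^d}{d!}.\tag{6}$$

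Whenever $n$ is present, take $L=\log n$. The map $u_i=\log(1-x_i)+L/k$ turns the sample into $n$ i.i.d. points of law $\nu/n$ on $O_L$, and turns maxima into minimal points.

**Lemma 1.** *Uniformly in $A\subseteq\mathbb Z_+$ and $r\le\log^kn$,*
$$P(K_n\in A)=(1+O(n^{-1/2}))P(K\in A)+O(e^{-n^{1/11}}),$$
$$E(K_n)_r=(1+O(n^{-1/2}))E(K)_r+O(n^{-1}).$$
*In particular, $\mu_n=(1+O(n^{-1/2}))\mu$ and $\operatorname{Var}K\sim v_k\mu$.*

**Proof:** The down-set $\Omega\equiv O_L\cap\{h\le L/10\}$ has measure $\lambda\le n^{1/9}$ for large $n$. In both models, the expected number of minimal points outside $\Omega$ is at most $n\exp(-n^{1/10}/2)$. In both, $\Omega$ contains more than $n^{1/5}$ points with probability at most $\exp(-n^{1/5})$.

For $i\le n^{1/5}$, the two probabilities that $\Omega$ contains $i$ points have ratio
$$(n)_in^{-i}e^\lambda(1-\lambda/n)^{n-i}=1+O(n^{-3/5}).$$
Given $i$, the configurations in $\Omega$ have the same law. This proves the first formula.

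For the second, apply the first to the singletons $\{j\}$, $j\le n$, and sum with weights $(j)_r\le n^r$. The remainder $E[(K)_r;K>n]$ is $O(1/n)$ by Cauchy–Schwarz, because $EK^{2r}\le(n+2r)^{2r}$ and $P(K>n)=O(e^{-n^{1/11}})$. ∎

### 2.2 Antichains in a column

Let $\Delta\equiv\{y\in H:y_1\ge\dots\ge y_k\ge y_1-1\}$, and let $\mathcal W$ be the group generated by the reflections in its facets. The simplices $w\Delta$, $w\in\mathcal W$, tile $H$. Each orbit meets $\Delta$ exactly once, and each $w$ is a permutation of coordinates followed by a translation [14, Chapter 4]. For $y,y'\in\Delta$ and $w,w'\in\mathcal W$,
$$g(y'-y)\le2d,\qquad g(y'-y)\le g(w'y'-wy).\tag{7}$$
The first bound holds because $|y_i|\le d/k$ on $\Delta$. For the second, cut the segment from $wy$ to $w'y'$ into pieces lying in single tiles, and map each piece back to $\Delta$. This gives a path from $y$ to $y'$ and preserves $g$ on each increment, so subadditivity applies.

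Let $j!\,b_j$ be the Lebesgue measure of the set of $j$-tuples in $\Delta\times[0,2k]$ that form an antichain, with $b_0\equiv1$. Define
$$\sigma\equiv\limsup_{j\to\infty}\,(j/|\Delta|)^{k/d}\,b_j^{1/j}.\tag{8}$$
In the coordinates $u$, the prism $\Delta\times[0,2k]$ contains one axis-parallel cube and lies in another. Hence (4) gives $0<\sigma<\infty$.

For a bounded Borel set $Q\subset H$ with $|Q|>0$, let $M_Q$ be the number of minimal points of $\eta\cap(Q\times\mathbb R)$, and let $h_Q$ be their least height. Note that $|Q|e^{h_Q}$ is a standard exponential variable. The number $K_Q$ of minimal points of $\eta\cap O_L$ over $Q$ is at most $M_Q$, because $O_L$ is a down-set.

**Lemma 2.** *If $Q$ lies in a translate of $\delta w\Delta$, then for $\varepsilon>0$ and $z\ge1$,*
$$E[z^{M_Q}\mid h_Q]\le C_\varepsilon z\exp\Big\{\frac{k}{de}\,\delta^d|\Delta|\,\big[(1+\varepsilon)\sigma ze^{h_Q+2k\delta}\big]^{d/k}\Big\}.$$
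*In particular, all exponential moments of $M_Q$ are finite.*

**Proof:** Given the lowest point, the other points of the column form a Poisson process of intensity $\nu$ above height $h_Q$. By (5) and (7), the other minimal points form an antichain in $Q\times[h_Q,h_Q+2k\delta]$. Summing $z^j$ over all $j$-point antichains there gives
$$E[z^{M_Q}\mid h_Q]\le z\sum_{j\ge0}b_js^j,\qquad s\equiv z\delta^ke^{h_Q+2k\delta}.$$
By (8), $b_j\le C_\varepsilon[(1+\varepsilon/2)\sigma(|\Delta|/j)^{k/d}]^j$ for $j\ge1$. Use $(A/j)^j\le e^{A/e}$ with $A=|\Delta|[(1+\varepsilon)\sigma s]^{d/k}$, and sum the remaining geometric series. The last assertion holds because $d/k<1$. ∎

**Lemma 3.** *For each $\varepsilon\in(0,1)$ there are $j\geq1$ and a permutation-invariant Borel set $\mathcal A$ of $j$-tuples in $\operatorname{int}\Delta\times[0,2k]$ with the following properties.*

1. *$(\operatorname{vol}\mathcal A/j!)^{1/j}\ge(1-\varepsilon)\sigma(|\Delta|/j)^{k/d}$.*
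2. *For distinct $w_1,\dots,w_N\in\mathcal W$ and any $A_1,\dots,A_N\in\mathcal A$, the set $\bigcup_iw_iA_i$ is an antichain. Here $w(y,h)\equiv(wy,h)$.*

**Proof:** Choose $\rho<1$ with $\rho^{k+1}>1-\varepsilon$. Shrink $\Delta$ by the factor $\rho$ about its barycenter to obtain $\Delta'$. There is $\alpha>0$ with $g(w'y'-wy)\ge\alpha$ for all $y,y'\in\Delta'$ and $w\ne w'$.

Partition $\Delta'\times[0,2k\rho]$ into $q$ Borel cells, so small that any two points $(y,h),(y'',h'')$ of one cell satisfy
$$|h-h''|+g(y-y'')\le(1-\rho)\alpha.$$
Classify the $j$-point antichains in this prism by the set of cells that they meet. Take a class of largest volume, and let $\mathcal A$ be its image under $(y,h)\mapsto(y,\rho h)$. By (5), this map preserves antichains. Also
$$\operatorname{vol}\mathcal A\ge2^{-q}\rho^{(k+1)j}j!\,b_j.$$
Since $q$ does not depend on $j$, a suitable large $j$ gives property 1.

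Now take $(y,h)\in A$ and $(y',h')\in A'$, where $A,A'$ belong to the chosen class. Some $(y'',h'')\in A'$ shares a cell with $(y,h)$. Since $A'$ is an antichain, $h''-h'\le g(y'-y'')$. Therefore $h-h'\le g(y'-y)+(1-\rho)\alpha$. For $w\ne w'$, (7) yields
$$\rho(h-h')\le\rho\,g(w'y'-wy)+\rho(1-\rho)\alpha<g(w'y'-wy).$$
Thus $(w'y',\rho h')\not\prec(wy,\rho h)$, which proves property 2. ∎

### 2.3 Exponential moments and a change of measure

In this subsection $Q$ ranges over the unit lattice cubes of $H$. For an integer $R\ge1$, count the minimal points of $\eta\cap O_L\cap\{|h|\le R\}$ that lie over $Q$. Let $Y_Q^R$ be the smaller of this count and $R$, and put $S_R\equiv\sum_QY_Q^R$.

Only the family $\mathcal Q_R$ of cubes meeting $\{g\le L+R\}$ contributes, and it has at most $CL^dR^d$ members. By (5), $Y_Q^R$ depends only on points whose projections lie within distance $2R$ of $Q$. Joining cubes at distance at most $4R$ therefore gives a dependency graph of degree at most $CR^d$.

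**Lemma 4.** *For all $L\ge1$ and $R\ge1$:*

1. *$K\ge S_R$ on an event $V_R$ that is independent of $S_R$ and satisfies $\log P(V_R)\ge-CL^de^{-R/5}$.*
2. *$K\le S_R+D_R$, where $D_R\ge0$ and $\log Ee^{tD_R}\le C_tL^de^{-R/5}$ for every $t>0$.*
3. *$|\mu-ES_R|\le CL^de^{-R/5}$ and $\|(K-\mu)-(S_R-ES_R)\|_{L^4}\le CL^{d/2}e^{-R/5}$. Also $\|K-\mu\|_{L^4}\le CL^{d/2}$.*

**Proof:** The number $W_R$ of points of $\eta\cap O_L$ with $h<-R$ is Poisson, with mean at most $CL^dR^de^{-R}$. Part 1 holds with $V_R\equiv\{W_R=0\}$.

Let $B_Q$ be the event that $M_Q>R$ or that a point counted by $M_Q$ has $|h|>R$. These points have heights in $[h_Q,h_Q+k^2]$, so Lemma 2 and the law of $h_Q$ give $P(B_Q)\le Ce^{-R}$. Outside $B_Q$ we have $K_Q\le Y_Q^R$. Points of $O_L$ over cubes outside $\mathcal Q_R$ have $h<-R$. Hence we may take
$$D_R\equiv W_R+\sum_{Q\in\mathcal Q_R}M_Q\mathbf 1_{B_Q}.$$
The terms of the sum are independent, and
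$$\log E\exp(2tM_Q\mathbf 1_{B_Q})\le E[e^{2tM_Q};B_Q]\le C_te^{-R/2}.$$
Separating $W_R$ by Cauchy–Schwarz proves part 2.

Conversely, $Y_Q^R\le K_Q$ unless a point of $\eta$ with $h<-R$ precedes some point of $Q\times[-R,R]$. This has probability at most $\int_{-\infty}^{-R}(2R-2h+1)^de^hdh$. Thus $P(Y_Q^R\ne K_Q)\le CR^de^{-R}$, and
$$\|Y_Q^{R+1}-Y_Q^R\|_{L^4}\le CR^{1+d/4}e^{-R/4}.$$

Expand the fourth central moment of $S_{R+1}-S_R$. A term vanishes unless each of its four cubes equals or is adjacent to another of them in the dependency graph for $R+1$. There are at most $CL^{2d}R^{4d}$ such terms. So $S_{R+1}-S_R$ has mean $O(L^de^{-R/5})$ and centered $L^4$ norm $O(L^{d/2}e^{-R/5})$. Similarly, $\|S_1-ES_1\|_{L^4}\le CL^{d/2}$.

Finally, $S_R\le\eta(O_L)$, and almost surely $S_R=K$ for all large $R$. Hence $S_R\to K$ in $L^4$, and summing the increments proves part 3. ∎

**Lemma 5.** *There is $\theta_0>0$ such that for $L\ge1$ and $0<\theta\le\theta_0$,*
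$$\Big|\log Ee^{\theta(K-\mu)}-\frac{\theta^2}2\operatorname{Var}K\Big|\le CL^d\theta^{5/2}.$$

**Proof:** Suppose that $N$ variables are bounded by $A$ in modulus and have a dependency graph of maximal degree $D$. By [10, Theorem 9.1.7], the $j$-th cumulant of their sum has modulus at most $2^{j-1}j^{j-2}N(D+1)^{j-1}A^j$. For $S_R$ this is at most $j!\,L^d(CR^k)^j$.

Take $R=\lceil15\log(1/\theta)\rceil$, so that $e^{-R/5}\le\theta^3$. For small $\theta_0$ the cumulant series converges on $|t|\le2\theta$. There, Lemma 4(3) gives
$$\log Ee^{tS_R}=t\mu+\frac{t^2}2\operatorname{Var}K+O(L^d\theta^3R^{3k}).$$
By Lemma 4(1), Lemma 4(2) and Hölder's inequality,
$$P(V_R)\,Ee^{\theta S_R}\le Ee^{\theta K}\le\big(Ee^{\theta S_R/(1-\theta)}\big)^{1-\theta}\big(Ee^{D_R}\big)^\theta .$$
Both bounds have logarithm $\theta\mu+\frac{\theta^2}2\operatorname{Var}K+O(L^d\theta^{5/2})$. ∎

The next lemma shows that the upper tail of $K$ is exponentially heavier than that of a Poisson variable with the same mean. This is the source of the positive dependence in Theorem 1.

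**Lemma 6.** *There is a convex nondecreasing function $I_k:\mathbb R\to[0,\infty)$ such that, for every $x$,*
$$\mu^{-1}\log P(K\ge x\mu)\to-I_k(x)\qquad\text{as }L\to\infty.$$
*For $x>1$,*
$$0<I_k(x)\le J(x)\equiv x\sum_{j\ge2}\frac{\zeta(j)}j\big(1-x^{-1/d}\big)^j\le\frac{\pi^2}{6d}(x\log x-x+1).\tag{9}$$
*Moreover, $v_k\ge6d^2/\pi^2$.*

**Proof:** Let $\underline I(x)$ and $\overline I(x)$ be the lower and upper limits of $-\mu^{-1}\log P(K\ge x\mu)$.

*(a) A process with more minimal points.* Fix $x>1$. Put $\lambda\equiv x^{1/d}$ and $s\equiv1/\lambda$, and define $b$ by $b^s=s^k\Gamma(s)$. Under $P'$, let the process on $O_L$ have intensity $\nu'\equiv b\lambda^ke^{\lambda h}dy\,dh$. The order isomorphism $(y,h)\mapsto(\lambda y,\lambda h+\log b)$ carries it to the original process on $O_{\lambda L+\log b}$. By (6) and Lemma 4(3), $K/\mu\to x$ in $P'$-probability.

Let $\xi$ be the set of minimal points, and let $U(\xi)$ be the part of $O_L$ preceded by no point of $\xi$. Under $P$, the density of $\xi$ on antichains is $e^{-\nu(U(\xi))}\prod_{(y,h)\in\xi}e^h$. The analogous formula holds under $P'$. The log-likelihood ratio of the two laws of $\xi$ is therefore
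$$\Lambda=\sum_{(y,h)\in\xi}\big[\log(b\lambda^k)+(\lambda-1)h\big]-\nu'(U(\xi))+\nu(U(\xi)).$$
Since $P'((y,h)\in U(\xi))=\exp(-be^{\lambda h})$, the Mecke formula gives
$$E'\Lambda=\int_{-\infty}^L\frac{(L-h)^d}{d!}\,e^{-be^{\lambda h}}\Big\{b\lambda^ke^{\lambda h}\big[\log(b\lambda^k)+(\lambda-1)h-1\big]+e^h\Big\}dh.$$
Apply dominated convergence and substitute $t=be^{\lambda h}$. With $\gamma$ denoting Euler's constant,
$$\frac{E'\Lambda}\mu\to x\big[s\log b-k\log s-\gamma(1-s)-1\big]+b^{-s}s\Gamma(s)=x\big[\log\Gamma(s)-\gamma(1-s)\big].$$
By the Taylor series of $\log\Gamma$ at $1$, this limit equals $J(x)$.

For an event $A$ determined by $\xi$, the entropy inequality gives $-P'(A)\log P(A)\le E'\Lambda+\log2$. Hence $\overline I(x')\le J(x)$ for all $x'<x$. In particular, $\overline I$ is finite everywhere. The last inequality in (9) follows from
$$J(x)\le\zeta(2)\,x\int_s^1\frac{1-t}t\,dt\le\zeta(2)\,x\int_s^1\frac{1-t^d}t\,dt=\frac{\pi^2}{6d}(x\log x-x+1).$$

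*(b) Existence of the limit.* Fix $R$ and tile $H$ by lattice cubes of side $a\equiv R^3+5R$. Of these, $N\sim\mu/a^d$ lie in $\{g\le L-R\}$. In each of them, sum $Y_Q^R$ over the lower corner subcube of side $R^3$.

The resulting sums $T_1,\dots,T_N$ are bounded and i.i.d., and their law does not depend on $L$. Each omitted unit cube contributes at most $R$, so for large $L$,
$$0\le S_R-\sum_iT_i\le6d\mu/R.$$
Cramér's theorem [11, Section 2.2] gives, for every real $x$,
$$-\frac1\mu\log P\Big(\sum_iT_i\ge xNa^d\Big)\to I^R(x)\equiv\sup_{\theta\ge0}\big[\theta x-a^{-d}\log Ee^{\theta T_1}\big].$$

Fix $x$ and $\varepsilon>0$. Lemma 4(1) gives $\overline I(x)\le I^R(x+\varepsilon)+Ce^{-R/5}$.

In the other direction, let $R>24d/\varepsilon$ and let $L$ be large. Then $K\ge x\mu$ forces either $\sum_iT_i\ge(x-\varepsilon)Na^d$ or $D_R\ge\varepsilon\mu/2$. In Lemma 4(2), choose first $t$ and then $R$ large. The second event then has probability at most $\exp\{-(\underline I(x)+1)\mu\}$. Hence $I^R(x-\varepsilon)\le\underline I(x)$ for all large $R$.

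The function $I_k\equiv\limsup_{R\to\infty}I^R$ is convex and nondecreasing, and
$$I_k(x-\varepsilon)\le\underline I(x)\le\overline I(x)\le I_k(x+\varepsilon).$$
It is therefore finite, hence continuous. Letting $\varepsilon\downarrow0$ proves the convergence, and (a) gives $I_k\le J$ on $(1,\infty)$.

*(c) Behavior near $1$.* Take $L=\log n$ and a small $t>0$. Markov's inequality with Lemmas 1 and 5, at $\theta=t/v_k$, gives
$$I_k(1+t)\ge t^2/(2v_k)-Ct^{5/2}.$$
By monotonicity, $I_k>0$ on $(1,\infty)$. Since $J(1+t)\sim\zeta(2)t^2/(2d^2)$ as $t\downarrow0$, we also obtain $v_k\ge d^2/\zeta(2)$. ∎

### 2.4 Proof of Theorem 1

If $r\le\log^kn$ and $E(K)_r\ge1$, then Lemma 1 gives
$$\log\frac{e_{n,r}}{p_n^r}=\log\frac{E(K)_r}{\mu^r}+O(n^{-1/3}).$$
It thus suffices to prove parts 1 and 2 for $E(K)_r/\mu^r$. The resulting estimates also show that $E(K)_r\ge1$ for large $n$.

**Part 1.** The bound on $v_k$ is in Lemma 6. Put
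$$Z\equiv K-\mu,\qquad F(z)\equiv\prod_{i=0}^{r-1}\Big(1+\frac z{\mu-i}\Big),\qquad\theta\equiv F'(0)\sim\frac r\mu .$$
Then $(K)_r=(\mu)_rF(Z)$ and $\log[(\mu)_r/\mu^r]\sim-\binom r2/\mu$. It remains to show that
$$\log EF(Z)\sim\frac{v_k}\mu\binom r2.\tag{10}$$
By passing to subsequences, we need only consider two cases.

*(a) $r\ll\sqrt\mu$.* For $z\ge-\mu$, the $i$-th factor of $F$ has modulus at most $\exp\{z_+/(\mu-i)\}$. So $|F'''(z)|\le\theta^3e^{\theta z_+}$. Taylor's formula and Hölder's inequality give
$$\Big|EF(Z)-1-\frac{F''(0)}2\operatorname{Var}K\Big|\le\theta^3\|Z\|_{L^4}^3\big(1+Ee^{4\theta Z}\big)^{1/4}.$$
By Lemmas 4 and 5, the right side is $O((r^2/\mu)^{3/2})$. Since $F''(0)\sim r(r-1)/\mu^2$, (10) follows.

*(b) $r\ge c\sqrt\mu$ for some $c>0$.* We always have $0\le F(Z)\le e^{\theta Z}$, because either $K<r$ and $F(Z)=0$, or all factors are positive.

Put $\omega\equiv(\mu/r)^{1/3}\to\infty$, so that $\omega r=o(\mu)$. On $\{|Z|\le\omega r\}$, the inequality $\log(1+t)\ge t-t^2$, valid for $|t|\le\frac12$, gives
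$$\log F(Z)\ge\theta Z-\frac{Cr^2}{\omega\mu}.$$
By Chebyshev's inequality and Lemma 5,
$$E[e^{\theta Z};|Z|>\omega r]\le\frac{\operatorname{Var}K}{(\omega r)^2}+e^{-\theta\omega r}Ee^{2\theta Z}\to0,$$
whereas $Ee^{\theta Z}\ge1$. Hence $\log EF(Z)=\log Ee^{\theta Z}+o(r^2/\mu)$, and Lemma 5 gives (10).

**Part 2.** For $a>x$,
$$\frac1\mu\log\frac{(\lceil a\mu\rceil)_r}{\mu^r}\to\Psi(a)\equiv\int_0^x\log(a-t)\,dt.$$
We claim that
$$\frac1\mu\log\frac{E(K)_r}{\mu^r}\to\sup_{a>x}\,[\Psi(a)-I_k(a)].\tag{11}$$
The lower bound follows from $E(K)_r\ge(\lceil a\mu\rceil)_rP(K\ge a\mu)$.

For the upper bound, Lemma 4(2) with $R=1$ gives $Ee^K\le e^{C\mu}$. If $A$ is large and $K\ge A\mu$, then $(K)_r/\mu^r\le e^{K/2}$. This range therefore contributes at most $e^{(C-A/2)\mu}$.

Choose a grid $a_0<x<a_1<\dots<a_m=A$. The range $K<a_0\mu$ contributes nothing for large $n$. The range $a_{i-1}\mu\le K<a_i\mu$ contributes at most
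$$\exp\{\mu[\Psi(a_i)-I_k(a_{i-1})+o(1)]\}.$$
Refine the grid, use the continuity of $I_k$, and let $A\to\infty$. This proves (11), with a finite limit.

Define $x\log\phi_k(x)$ to be this limit. Since $\Psi(1+x)=(1+x)\log(1+x)-x$, taking $a=1+x$ and using (9) gives the stated bound. That bound is positive because $d\ge2>\pi^2/6$.

**Part 3.** Put $\ell\equiv\log(n/r)$, $m\equiv\ell^d/d!$ and $x\equiv r/m$. All three tend to infinity, and $L-\log x=\ell+\log m\sim\ell$. We prove that
$$P(K_n\ge r)^{1/r}\sim\Big[E\binom{K_n}r\Big]^{1/r}\sim\frac\sigma e\,x^{-1/d}.\tag{12}$$
Since $E\binom{K_n}r=\binom nre_{n,r}$ and $\binom nr^{1/r}\sim en/r$, this gives (2) with
$$c_k\equiv\frac{\sigma}{e^2(d!)^{1/d}}.\tag{13}$$
Because $P(K_n\ge r)\le E\binom{K_n}r$, it suffices to bound the probability from below and the expectation from above. Fix $\varepsilon\in(0,1)$.

*(a) Lower bound.* The down-set $\Omega\equiv O_L\cap\{h\le\log x\}$ has measure $\nu(\Omega)\sim xm=r$. Take $j$ and $\mathcal A$ from Lemma 3, and define $\delta\to0$ by $\delta^d|\Delta|=(1-\varepsilon)j/x$.

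The number of tiles $\delta w\Delta$ inside $\{g\le\ell\}$ is asymptotic to $r/((1-\varepsilon)j)$. Choose $N\equiv\lceil r/j\rceil$ of them, and put $r'\equiv Nj$. For each chosen tile, the map
$$(y,h)\mapsto(\delta wy,\ \log x-2k\delta+\delta h)$$
sends $\Delta\times[0,2k]$ into $\Omega$. Its Jacobian is $\delta^k$, and the sample density on its image is at least $xe^{-2k\delta}/n$.

Consider the event that the sample points in $\Omega$ consist of exactly one image of a member of $\mathcal A$ over each chosen tile. By Lemma 3 they form an antichain in a down-set, so all $r'$ of them are minimal. Thus
$$P(K_n\ge r)\ge\frac{(n)_{r'}}{n^{r'}}\Big(1-\frac{\nu(\Omega)}n\Big)^n\big(xe^{-2k\delta}\delta^k\big)^{r'}\Big(\frac{\operatorname{vol}\mathcal A}{j!}\Big)^N .$$
Now use $r=o(n)$, $r'-r<j$ and $\log x=o(r)$. The $r$-th root of the right side is at least
$$(1+o(1))(1-\varepsilon)^{1+k/d}\,\frac\sigma e\,x^{-1/d}.$$

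*(b) Upper bound.* Fix $\delta$ with $e^{2k\delta}=1+\varepsilon$, and let $Q$ range over the tiles $\delta w\Delta$. Put
$$z\equiv\frac{e\,(ex)^{1/d}}{(1+\varepsilon)^3\sigma}\to\infty,\qquad s_Q\equiv\min_Qg-(L-\log x).$$
Points of $O_L$ over $Q$ have height at most $\log x-s_Q$. Hence $K\le\sum_QM_Q'$, where the variables $M_Q'\equiv M_Q\mathbf 1_{\{h_Q\le\log x-s_Q\}}$ are independent. Lemma 2 becomes
$$E[z^{M_Q}\mid h_Q]\le C_\varepsilon z\exp\Big\{\frac kd\,|Q|\Big(\frac{e^{h_Q}}{1+\varepsilon}\Big)^{d/k}x^{1/k}\Big\}.\tag{14}$$

By the weighted arithmetic-geometric mean inequality, the exponent is at most $|Q|e^{h_Q}/(1+\varepsilon)+|Q|x/d$. Since $|Q|e^{h_Q}$ is standard exponential,
$$\log Ez^{M_Q'}\le|Q|x/d+\log(C_\varepsilon z).$$
There are $(1+o(1))m/|Q|$ tiles with $s_Q\le0$, and $\log z=o(x)$. These tiles contribute at most $(1+o(1))r/d$ to $\sum_Q\log Ez^{M'_Q}$.

If $s_Q=s>0$, then $P(h_Q\le\log x-s)\le|Q|xe^{-s}$. So (14) gives
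$$\log Ez^{M_Q'}\le C_\varepsilon xe^{-sd/k}+\log(1+C_\varepsilon zxe^{-s})\le C_\varepsilon'xe^{-sd/k}.$$
The last step uses $zx\le Cx^{k/d}$ and $\log(1+t)\le Ct^{d/k}$. For each integer $i\geq0$, at most $C_\varepsilon(\ell+i)^{d-1}$ tiles have $s_Q\in(i,i+1]$. The tiles with $s_Q>0$ therefore contribute $O(x\ell^{d-1})=o(r)$.

Thus $\log Ez^K\le(1+o(1))r/d$. Conditioning on $\eta(O_L)=n$ gives $Ez^{K_n}\le C\sqrt n\,Ez^K$, and $\log n=o(r)$. Finally, $\binom{K_n}r\le(z-1)^{-r}z^{K_n}$, so
$$\Big[E\binom{K_n}r\Big]^{1/r}\le(1+o(1))\frac{e^{1/d}}z=(1+o(1))(1+\varepsilon)^3\,\frac\sigma e\,x^{-1/d}.$$
Letting $\varepsilon\downarrow0$ in (a) and (b) proves (12). ∎

## 3 Some related results

### 3.1 Asymptotic independence and a correlation inequality

**Theorem 2.** *Fix $k\ge3$.*

1. *The equivalence (1) holds for every sequence $r=r_n\in[n]$.*
2. *There is $n_0(k)$ such that for all $n\ge n_0(k)$ and all $2\le r\le n$,*
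$$P\Big(\bigcap_{i=1}^rE_{i,n}\Big)>\prod_{i=1}^rP(E_{i,n}).$$
3. *Uniformly in $1\le r\le n$, with constants depending only on $k$,*
$$e_{n,r}^{1/r}\asymp\frac{\log^{k-1}n+r^{\frac{k-2}{k-1}}\log(en/r)}n.$$

**Remark 2.** Both restrictions in part 2 are needed. Remark 1 excludes $k=2$, and in every dimension $e_{2,2}=1-2^{1-k}<(1-2^{-k})^2=p_2^2$. The proof gives no explicit value of $n_0(k)$.

### 3.2 The upper tail of the number of maxima

**Theorem 3.** *Fix $k\ge3$ and let $n\to\infty$.*

1. *If $\sqrt{\mu_n}\ll t_n\ll\mu_n$, then $\log P(K_n\ge\mu_n+t_n)\sim-t_n^2/(2v_k\mu_n)$.*
2. *If $x>1$, then $\log P(K_n\ge x\mu_n)\sim-I_k(x)\mu_n$, where $I_k$ is convex and satisfies (9).*
3. *If $\mu_n\ll r\ll n$, then $P(K_n\ge r)^{1/r}\sim e\,c_k\,r^{-1/(k-1)}\log(n/r)$.*

### 3.3 The constant $c_k$

The constant $c_k$ can be expressed through the antichain constant $\beta_k$ of Section 1.1. This is the only statement whose proof requires a theorem of [9].

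**Proposition 1.** *For $k\ge3$ and $d=k-1$,*
$$c_k=\frac{\tau}{e\,(d!)^{1/d}},\qquad\text{where }\tau\equiv e^{\beta_k}\,(d/k)^{k/2}\,k^{k/(2d)}.$$

**Remark 3.** When $r/n\to\alpha\in(0,1)$, Theorem 2 gives only the order of $e_{n,r}^{1/r}$. We leave open its limiting constant in that range, as well as closed forms for $\phi_k$ and $I_k$.

### 3.4 Proofs

#### 3.4.1 Proof of Theorem 2

Part 1 is trivial for $r=1$, and so is part 3 by (3). Every sequence with $2\le r\le n$ and $n\to\infty$ has a subsequence that either lies in one of the three ranges of Theorem 1 or satisfies $r\asymp n$. It suffices to check the assertions along such subsequences.

In the first range, $\log(e_{n,r}/p_n^r)$ is eventually positive, and it tends to zero exactly when $r\ll\sqrt{\mu_n}$. In the second range it tends to infinity. In both ranges $e_{n,r}^{1/r}\asymp p_n$ and $r^{1-1/d}\log(en/r)=O(\log^dn)$, which agrees with part 3.

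In the third range, $r^{1-1/d}\log(n/r)\gg\log^dn$, as is seen by treating $r\le\sqrt n$ and $r>\sqrt n$ separately. Hence (2) gives part 3 and $e_{n,r}^{1/r}/p_n\to\infty$.

Finally, let $r\asymp n$, and consider the cube of volume $\frac12$ at the upper corner of $[0,1]^k$. If $X_1,\dots,X_r$ form an antichain in this cube and the other points lie outside it, then $X_1,\dots,X_r$ are maxima. Hence
$$2^{-n}e_{r,r}\le e_{n,r}\le e_{r,r}.$$
By (4), $e_{n,r}^{1/r}\asymp n^{-1/d}\gg p_n$. ∎

#### 3.4.2 Proof of Theorem 3

Part 3 is (12) combined with (13). Part 2 follows from Lemmas 1 and 6, because $I_k$ is continuous and $e^{-C\mu}\gg e^{-n^{1/11}}$. By Lemma 1, it likewise suffices to prove part 1 for $K$ and $\mu$.

Put $a_n\equiv t_n^2/\mu\to\infty$ and $Z_n\equiv(K-\mu)/t_n$. For each fixed $\lambda>0$, Lemma 5 gives
$$a_n^{-1}\log Ee^{\lambda a_nZ_n}\to v_k\lambda^2/2.\tag{15}$$
Markov's inequality with $\lambda=1/v_k$ gives the upper bound.

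For the lower bound, tilt the law by $e^{\lambda a_nZ_n}$ with $\lambda=(1+\varepsilon)/v_k$. Markov's inequality, with (15) at parameters slightly above and below $\lambda$, shows that $Z_n\to1+\varepsilon$ in probability under the tilted law. Therefore
$$\liminf_{n\to\infty} a_n^{-1}\log P(1\le Z_n\le1+2\varepsilon)\ge v_k\lambda^2/2-\lambda(1+2\varepsilon).$$
The right side tends to $-1/(2v_k)$ as $\varepsilon\downarrow0$. ∎

#### 3.4.3 Proof of Proposition 1

For $f:H\to[0,\infty)$ and $s>0$, define
$$z_j(f,s)\equiv\frac1{j!}\int_{\text{antichains}}\ \prod_{i=1}^jf(y_i)e^{-sh_i^2}\,dy_i\,dh_i .$$
Let $\psi(y)\equiv\exp(-\frac12\sum_{i=1}^ky_i^2)$, and call $f$ admissible if $\log(f/\psi)$ is bounded and continuous. Euclidean measure on $H$ equals $\sqrt k\,dy$. In our coordinates, [9, Proposition 1.3 and Remark 1.4] states that for admissible $f$ and every $s>0$,
$$j^{k/d}z_j(f,s)^{1/j}\to e\tau\Big(\int_Hf^{d/k}dy\Big)^{k/d}.\tag{16}$$
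By (13), we must show that $\sigma=e\tau$.

If $f\ge\mathbf 1_\Delta$, then $b_j\le e^{4k^2sj}z_j(f,s)$. Choose such an admissible $f$ with $\int f^{d/k}$ close to $|\Delta|$, and let $s\downarrow0$. This gives $\sigma\le e\tau$.

Conversely, let $\chi$ be continuous with $0\le\chi\le\mathbf 1_\Delta$. Both $\varepsilon\psi$ and $\chi+\varepsilon\psi$ are admissible. Expanding the product and discarding the constraints between the two groups of points gives
$$z_j(\chi+\varepsilon\psi,1)\le\sum_{i=0}^jz_i(\mathbf 1_\Delta,1)\,z_{j-i}(\varepsilon\psi,1).$$
By (7), an antichain over $\Delta$ lies in $\Delta\times[l,l+2k]$ for some integer $l$. Summing over $l$ gives $z_i(\mathbf 1_\Delta,1)\le Cb_i$.

Now use (8), (16) and the inequality $(A/i)^i(B/(j-i))^{j-i}\le((A+B)/j)^j$. They yield
$$(e\tau)^{d/k}\int(\chi+\varepsilon\psi)^{d/k}\le\sigma^{d/k}|\Delta|+(e\tau)^{d/k}\int(\varepsilon\psi)^{d/k}.$$
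Letting $\varepsilon\downarrow0$ and then $\chi\uparrow\mathbf 1_{\operatorname{int}\Delta}$ gives $e\tau\le\sigma$. ∎
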